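# Kernel Pricing against Strategic Buyers with I.I.D. Contexts: Tight Regret under Polynomial Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly posts prices to one buyer, who may answer strategically and whose discount factor is at most a known $\gamma<1$. Goods are described by i.i.d. contexts, and the buyer's value is a noiseless linear function of the context. Amin, Rostamizadeh and Syed obtained regret $O(T^{2/3}\sqrt{\log T/\log(1/\gamma)})$ under a strong convexity assumption, which fails whenever the context covariance has infinite rank. We remove this assumption. For contexts and weights in the unit ball of a Hilbert space, we give an algorithm that knows only $\gamma$ and has regret

$$O\Big(\frac1{1-\gamma}+\inf_{\epsilon>0}\Big\{\epsilon T+\sum_j\log(1+\lambda_j/\epsilon^2)\Big\}\Big),$$

where $\lambda_j$ are the eigenvalues of the uncentered covariance. This is always $O(\frac1{1-\gamma}+T^{2/3})$. When $\lambda_j\le j^{-\beta}$ for a fixed $\beta\ge1$, we show that the minimax regret over such buyers, the truthful buyer included, is $\Theta(\min\{T,\frac1{1-\gamma}+T^{2/(2+\beta)}\})$. We make no claim about running time.

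## 1 Introduction

A publisher who sells impressions to the same advertiser many times would like to learn how the advertiser's value depends on the features of an impression. There are two obstacles. The advertiser may refuse a good offer in order to lower later prices. In addition, a useful model of the value may need a very large number of features, or infinitely many if it is specified by a kernel.

Amin, Rostamizadeh and Syed [2] addressed the first obstacle. Write $\tau=1/(1-\gamma)$. For $\gamma\ge1/2$, their LEAP algorithm has regret $O(T^{2/3}\sqrt{\tau\log T})$. The hidden constant depends on the strong convexity parameter of the expected squared loss, and diverges as that parameter tends to zero. The parameter is at most $2/d$ in dimension $d$, and it is zero when the covariance has infinite rank. LEAP can be run with a kernel, but its guarantee therefore does not extend to infinite-rank kernel models.

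We handle both obstacles in the same model, with i.i.d. contexts and noiseless values. One algorithm, given neither the horizon nor the context distribution, attains all of the following rates.

| Covariance eigenvalues | Regret | Matching lower bound? |
|---|---|---|
| arbitrary | $O(\tau+T^{2/3})$ | yes |
| $\lambda_j\le j^{-\beta}$, fixed $\beta>1$ | $O(\tau+T^{2/(2+\beta)})$ | yes |
| $\lambda_j\le Ae^{-aj^{1/r}}$, fixed $A,a,r>0$ | $O(\tau+\log^{r+1}T)$ | not claimed |
| rank $d$ | $O(\tau+d\log T)$ | not claimed |

The lower bounds match up to constants when $\tau\le T$, in the worst case over truthful buyers and buyers with discount factor at most $\gamma$. If the discount factor is fixed and known exactly, we show that the exponents of $T$ in the first two rows remain optimal.

The main difficulty is a conflict over timing. To discourage lies, the seller must wait before reacting to an answer. To learn cheaply, she must concentrate her experiments near her latest estimate. We separate these tasks. A *forecaster* learns online but sets no prices. A one-dimensional *search* sets prices but reacts slowly. When a context arrives, we replay the search from the beginning on the forecasts that would have been made for that context. Each replay loses revenue essentially only to the extent that its prices would have been informative to the forecaster. Since contexts are i.i.d., the average over replays equals the information collected in the real run, and this is bounded by a log-determinant.

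## 2 Related Work

For a single fixed value, the optimal regret is $\Theta(\log\log T)$ against a truthful buyer [13], and also against a strategic buyer with fixed $\gamma$ [5]. Amin et al. [1] showed that regret of order $\tau$ is unavoidable. Haghtalab et al. [10] used batching to obtain $O(\log T+\tau\log\tau)$.

For linear values, adversarial contexts and a truthful buyer, Cohen et al. [4] obtained logarithmic regret, and Liu et al. [14] obtained $O(d\log\log T+d\log d)$. Golrezaei et al. [9] study strategic buyers with noisy linear values, against a different benchmark.

Apart from [2], the closest results are the $O(\log^2T)$ strategic regret of Zhiyanov and Drutsa [19] in fixed dimension, and Drutsa's $\Theta(T^{r/(r+1)})$ strategic regret for Lipschitz values on an $r$-dimensional domain [6]. Both allow adversarial contexts, which we do not. For i.i.d. contexts we improve the first bound to $O(\log T)$, and we obtain smaller exponents than the second for smoother values. We know of no earlier strategic regret bound in this model that adapts to the spectrum.

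Several of our tools come from earlier work.

- Random prices and delayed reactions are standard ways of making lies unprofitable [1, 2, 9, 10].
- Log-concave density updates for contextual search are due to Paes Leme et al. [15]. Our upward tilt resembles the optimism term of Zhang [18].
- Comparing a posterior with a Gaussian to obtain a log-determinant is standard in Gaussian process prediction [16].
- Our matrix update appears in the robust pricing algorithm of Castiglioni and Stradi [3], and is a form of online $\ell_1$ Lewis weighting [17].
- Search with backtracking goes back at least to [8]. Kalupahana et al. [12] combine robust search with random checks for pricing.

Hanna et al. [11] use i.i.d. contexts for a different reduction to a non-contextual problem. To our knowledge, the replay reduction used here is new.

## 3 Preliminaries

Let $\mathcal H$ be a separable real Hilbert space and $\mathcal D$ a distribution on its unit ball. The buyer's value is $v(x)=\langle w^*,x\rangle$, where $\|w^*\|\le1$ and $v(x)\in[0,1]$ almost surely. A kernel with $K(u,u)\le1$ is covered by taking $x$ to be the feature vector of $u$.

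In round $t=1,\dots,T$, a context $x_t\sim\mathcal D$ is drawn independently and shown to both parties. The seller posts a price $p_t\ge0$, and the buyer chooses $a_t\in\{0,1\}$. With $v_t=v(x_t)$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T(v_t-a_tp_t).$$

A *truthful* buyer plays $a_t=\mathbf 1\{p_t\le v_t\}$. A *surplus-maximizing* buyer with discount factor $\gamma_0$ maximizes $\mathbb E\sum_t\gamma_0^{t-1}a_t(v_t-p_t)$. He knows $w^*$, $\mathcal D$, $T$ and the seller's algorithm, but not future contexts or future coin flips. A *$\gamma$-buyer* is either truthful or surplus-maximizing with some $\gamma_0\in(0,\gamma]$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E[xx^\top]$, so that $\sum_j\lambda_j\le1$. Define

$$\Lambda(T)=\inf_{\epsilon>0}\Big\{\epsilon T+\sum_j\log\Big(1+\frac{\lambda_j}{\epsilon^2}\Big)\Big\}.$$

Logarithms are natural. The letter $C$ denotes an absolute constant whose value may change from line to line.

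## 4 FARE Algorithm

The algorithm, Forecast And REplay, divides time into blocks $b=1,2,\dots$. Let

$$D_b=\lceil\tau\rceil\,\lceil200+6\log b\rceil,\qquad \xi_b=b^{-2}.$$

Block $b$ consists of $D_b$ *recorded* rounds followed by $D_b$ *idle* rounds. Prices are posted in the same way in both halves, but answers in idle rounds are never used.

It is convenient to let the algorithm draw negative prices. If $p_t\le0$, it posts zero and treats the answer as an acceptance, whatever the buyer does. The regret of such a round is $v_t\le v_t-p_t$.

**The forecaster.** The forecaster runs in epochs with parameter $N=1,2,4,\dots$. At the start of an epoch it sets $B=NI$, and lets $\rho$ be the law of the centered Gaussian process $f$ with covariance $\langle x,x'\rangle/N$. On any finite-dimensional subspace, this means that $f(x)=\langle w,x\rangle$ with $w\sim\mathcal N(0,I/N)$.

Before a recorded round $t$ of block $b$, it defines for every $x$:

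- the lower and upper quartiles $q_t^-(x)$ and $q_t^+(x)$ of $f(x)$ under $\rho$;
- the width $s_t(x)=\sqrt{\langle x,B^{-1}x\rangle}$ and the margin $\mu_t(x)=10s_t(x)+\xi_b$.

Write $q^\pm,s,\mu$ for these quantities at $x_t$, and put $z=\max(p_t,q^+)-q^-$. After the round, define

$$\psi_t(y)=\begin{cases}
-\dfrac{(y-p_t)_+}{\mu}&\text{after a rejection with }p_t\le q^+-\mu,\\[2mm]
-\dfrac{(p_t-y)_+}{\mu}+\dfrac{y-p_t}{20z}&\text{after an acceptance with }p_t\ge q^-+\mu,\\[2mm]
0&\text{otherwise.}
\end{cases}$$

The forecaster reweights $\rho$ by $e^{\psi_t(f(x_t))}$ and normalizes. If $x_t\ne0$, it adds $x_tx_t^\top/s$ to $B$. The epoch ends as soon as its widths $s_t(x_t)$ sum to at least $2N$.

**The search.** The input is one triple $(q_t^-,q_t^+,\mu_t)$ for each recorded round. Write $I_t=[q_t^--\mu_t,\ q_t^++\mu_t]$. The output is a price distribution $\nu_b$ for each block, computed from the triples of earlier blocks.

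The search runs in phases. The state of a phase is a center $c\in[0,1]$ and a level $k\ge0$, initially $(c,k)=(1/2,0)$. Put $h=2^{-k}$. The phase lasts $n_k=\lceil20(3/2)^k\rceil$ blocks and starts with $\pi=h$.

1. In each block, $\nu_b$ is the following mixture of uniform distributions.

   | Type | Interval | Probability |
   |---|---|---|
   | probe | $[c-2h,\ c+2h]$ | $h/2$ |
   | trial | $[c-3h,\ c-2h]$ | $(1-h/2)\pi$ |
   | fallback | $[c-9h,\ c-8h]$ | $(1-h/2)(1-\pi)$ |

2. A block *confirms* if $I_t\subseteq[c-2h,\infty)$ in at least half of its recorded rounds. After a confirming block, set $\pi\leftarrow\min(1,2\pi)$. After any other block, set $\pi\leftarrow\pi/2$.

3. At the end of the phase, look for $c'\in[0,1]$ with $|c'-c|\le h$ and the following property: in at least three quarters of the phase's blocks, at least half of the recorded rounds have $I_t\subseteq[c'-h/8,\ c'+h/8]$. If such a $c'$ exists, take the smallest and *refine* to $(c',k+1)$. Otherwise *retreat* to $(c,\max(k-1,0))$.

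**Pricing.** In round $t$ of block $b$, FARE runs the search from its initial state on the triples

$$\big(q_u^-(x_t),\ q_u^+(x_t),\ \mu_u(x_t)\big),\qquad u\text{ a recorded round of blocks }1,\dots,b-1.$$

It draws $p_t$ from the resulting distribution $\nu_b(x_t)$. The past forecasts are thus all evaluated at the *current* context.

### 4.1 Regret bound against a truthful buyer

Call round $t$ a *lie* if $p_t>0$ and $a_t\ne\mathbf 1\{p_t\le v_t\}$. Let $L_t=|v_t-p_t|$ on lies and $L_t=0$ otherwise. Writing $b(t)$ for the block containing $t$, define

$$W=\sum_{\text{lies }t\le T}\Big(1+\frac{L_t}{\xi_{b(t)}}\Big).$$

We carry $W$ through the analysis so that it applies to every buyer.

Given a value $v$ and a triple $(q^-,q^+,\mu)$, the *score* of a price $p$ is

$$g(p)=\mathbf 1\{v<p\le q^+-\mu\}+\mathbf 1\{q^-+\mu\le p\le v\}\Big(1+\frac{v-p}{\max(p,q^+)-q^-}\Big).\tag{1}$$

It measures how informative a truthful answer at $p$ would be. Let $g_t(x,p)$ be the score for the value $v(x)$ and the round-$t$ forecast at $x$. The first lemma, proved in Appendix A.1, bounds the total score of the real run.

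**Lemma 1.** *For every buyer,*

$$\mathbb E\sum_{\text{recorded }t\le T}\big[g_t(x_t,p_t)+\mu_t(x_t)\big]\le C\big(\tau+\Lambda(T)+\mathbb EW\big).$$

The second lemma, proved in Appendix A.2, is deterministic and assumes nothing about the accuracy of the forecasts. Let $\ell(p,v)=(v-p)_++\mathbf 1\{p>v\}$.

**Lemma 2.** *Fix $v\in[0,1]$ and run the search on any triples with $q_t^-\le q_t^+$ and $\mu_t>0$. Let $g_t$ be the corresponding scores, and put*

$$\ell_b=\mathbb E_{p\sim\nu_b}\ell(p,v),\qquad G_b=\frac1{D_b}\sum_{t\text{ recorded in }b}\big[\mathbb E_{p\sim\nu_b}g_t(p)+\mu_t\big].$$

*Then for every $M\ge1$,*

$$\sum_{b\le M}D_b\ell_b\le C\Big(\tau+\sum_{b<M}D_bG_b\Big).$$

Averaging over the context connects the two lemmas.

**Theorem 1.** *Against every buyer, FARE satisfies $R(T)\le C(\tau+\Lambda(T)+\mathbb EW)$. In particular, when run with $\tau=1$ against a truthful buyer, it has regret at most $C(1+\Lambda(T))$.*

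*Proof.* Let $M=b(T)$ and draw $x\sim\mathcal D$ independently of the whole interaction. Write $\ell_b(x)$ and $G_b(x)$ for the quantities of Lemma 2 in the replay at $x$, with $v=v(x)$.

Consider a round $t$ of block $b$. The function $\nu_b(\cdot)$ is determined before $x_t$ is drawn. If the round is recorded, so are $q_t^\pm(\cdot)$ and $\mu_t(\cdot)$. Since $x_t$ is independent of the past and $p_t\sim\nu_b(x_t)$, we have $\mathbb E\ell(p_t,v_t)=\mathbb E\ell_b(x)$. For the same reason, for $b<M$,

$$\mathbb E\sum_{t\text{ recorded in }b}\big[g_t(x_t,p_t)+\mu_t(x_t)\big]=D_b\,\mathbb EG_b(x).$$

A round that is not a lie has regret at most $\ell(p_t,v_t)$, and a lie has regret at most one. By Lemma 2,

$$R(T)\le2\,\mathbb E\sum_{b\le M}D_b\ell_b(x)+\mathbb EW\le C\Big(\tau+\sum_{b<M}D_b\,\mathbb EG_b(x)\Big)+\mathbb EW.$$

Now apply Lemma 1. For a truthful buyer, $W=0$. ∎

### 4.2 Regret bound against a surplus-maximizing buyer

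An answer in block $b$ cannot affect a price until $D_b$ idle rounds have passed. This limits the surplus that the buyer will sacrifice on lies, and the randomness of the prices then limits their number. The details are in Appendix A.3.

**Lemma 3.** *Against FARE, every $\gamma$-buyer has $\mathbb EW\le C\tau$.*

Substituting this into Theorem 1 gives the main result.

**Theorem 2.** *In the model of Section 3, for every $\mathcal H$, $\mathcal D$, $w^*$, $T$ and $\gamma$-buyer, FARE with $\tau=1/(1-\gamma)$ satisfies*

$$R(T)\le C\Big(\frac1{1-\gamma}+\inf_{\epsilon>0}\Big\{\epsilon T+\sum_j\log\Big(1+\frac{\lambda_j}{\epsilon^2}\Big)\Big\}\Big).$$

## 5 Extensions

### 5.1 Rates for kernels

**Corollary 1.** *In the setting of Theorem 2, for $T\ge2$:*

1. *$R(T)\le C(\tau+T^{2/3})$ for every $\mathcal D$.*
2. *If $\lambda_j\le Aj^{-\beta}$ with $\beta>1$, then $R(T)\le C\tau+O_{A,\beta}(T^{2/(2+\beta)})$.*
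3. *If $\lambda_j\le Ae^{-aj^{1/r}}$ with $a,r>0$, then $R(T)\le C\tau+O_{A,a,r}(\log^{r+1}T)$.*
4. *If $\Sigma$ has rank at most $d$, then $R(T)\le C(\tau+d\log(2+T^2/d^3))$.*

*Proof.* We bound the sum in Theorem 2.

1. The sum is at most $\epsilon^{-2}$. Take $\epsilon=T^{-1/3}$.
2. It is at most $\int_0^\infty\log(1+A\epsilon^{-2}u^{-\beta})\,du=O(\epsilon^{-2/\beta})$. Take $\epsilon=T^{-\beta/(2+\beta)}$.
3. Take $\epsilon=1/T$. The first $O(\log^rT)$ terms are each $O(\log T)$, and the rest sum to $O(1)$.
4. By concavity it is at most $d\log(1+1/(d\epsilon^2))$. Take $\epsilon=d/T$. ∎

As an example, take a normalized Sobolev kernel of smoothness $\alpha>r/2$ on $[0,1]^r$, with inputs of bounded density. The singular values of the embedding $H^\alpha\to L_2$ are $O(j^{-\alpha/r})$ [7], so $\lambda_j=O(j^{-2\alpha/r})$. For values in the unit ball of the kernel space, the regret is $O(\tau+T^{r/(r+\alpha)})$. The seller does not need to know the density.

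### 5.2 Lower bounds

For $\beta\ge1$, let $\mathcal P_\beta$ be the set of instances $(\mathcal D,w^*)$ in an infinite-dimensional $\mathcal H$ with $\lambda_j\le j^{-\beta}$ for all $j$. Since the eigenvalues sum to at most one, $\mathcal P_1$ contains every instance. The next theorem is proved in Appendix A.4.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for all $\beta\ge1$, $\gamma\in(0,1)$ and $T\ge2$, and for every seller algorithm, even one that is given $\mathcal D$, $\gamma$ and $T$.*

*(a) On some instance in $\mathcal P_\beta$, the truthful buyer causes regret at least $c_0T^{2/(2+\beta)}$.*

*(b) On some instance in $\mathcal P_\beta$, a surplus-maximizing buyer with discount factor exactly $\gamma$ causes regret at least*

$$c_0\Big(\min(\tau,T)+\frac{(T/\tau)^{2/(2+\beta)}}{\log T}\Big).$$

Together with Corollary 1 and the trivial bound $R(T)\le T$, this determines the minimax rate.

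**Corollary 2.** *For each $\beta\ge1$, with constants depending only on $\beta$,*

$$\inf_{\text{seller}}\ \sup_{\mathcal P_\beta,\ \gamma\text{-buyers}}R(T)=\Theta\Big(\min\Big\{T,\ \frac1{1-\gamma}+T^{2/(2+\beta)}\Big\}\Big).$$

## 6 Conclusion

With i.i.d. contexts and noiseless values, pricing against a strategic buyer needs no strong convexity. Under polynomial eigenvalue decay, the minimax regret over $\gamma$-buyers is the sum of a patience term and a learning term, capped at $T$.

Three questions are not settled here.

- Our logarithmic rates are not shown to be optimal. In finite dimension, a truthful buyer permits $\log\log T$ dependence on the horizon [14].
- If the discount factor is known exactly, Theorem 3(b) leaves a logarithmic gap and a gap in the dependence on $\tau$.
- FARE uses exact quartiles of all past posteriors, and so does far more computation than LEAP. We have not analyzed an approximate implementation.

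## A Appendix

### A.1 Proof of Lemma 1

Fix a realized run and one epoch with parameter $N$, truncated at round $T$ if necessary. Sums are over its recorded rounds, and forecasts are evaluated at $x_t$. We work in the span of the epoch's contexts and replace $w^*$ by its projection onto that span.

**A Gaussian comparator.** Since $s_t\le1$, the stopping rule gives $\sum_ts_t\le2N+1\le3N$. Each update multiplies $\det B$ by $1+s_t$. The final operator $\bar B$ therefore has $\log\det(\bar B/N)\le3N$.

Let $P=\mathcal N(0,I/N)$ and $Q=\mathcal N(w^*,\bar B^{-1})$. Because $\bar B\succeq NI$,

$$\mathrm{KL}(Q\|P)\le\tfrac12\big(N\|w^*\|^2+\log\det(\bar B/N)\big)\le2N.$$

Write $Y_t=\langle w,x_t\rangle$, let $\rho_t$ be the posterior before round $t$, and define

$$\kappa_t=\mathbb E_Q\psi_t(Y_t)-\log\mathbb E_{\rho_t}e^{\psi_t(Y_t)}.$$

The normalizing constants multiply to $\mathbb E_P\exp(\sum_t\psi_t(Y_t))$. The variational inequality $\mathbb E_QF-\log\mathbb E_Pe^F\le\mathrm{KL}(Q\|P)$ then gives

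$$\sum_t\kappa_t\le2N.\tag{2}$$

This holds for each realized run, so $Q$ may depend on the run.

**One update.** Drop the index $t$. We claim that $\mathbb E_\rho e^{\psi(Y)}<0.9$ whenever $\psi\not\equiv0$.

If $x=0$, then $Y=q^\pm=0$. Only the acceptance update can occur, and it has $\psi(0)\le-1$. Suppose now that $x\ne0$. Every $\psi_u$ is concave, so $\rho$ is log-concave. By Prékopa's theorem, $Y$ has a log-concave density and a log-concave survival function.

After a rejection, $\psi\le0$ everywhere and $\psi\le-1$ on $[q^+,\infty)$. Hence $\mathbb E_\rho e^\psi\le\frac34+\frac1{4e}<0.9$.

After an acceptance, $\psi\le-1$ on $(-\infty,q^-]$. For $y>q^-$, the inequalities $p\ge q^-$ and $z\ge q^+-q^-$ give

$$\psi(y)\le\frac1{20}+\frac{(y-q^+)_+}{20z}.$$

The survival function falls from $3/4$ to $1/4$ between the quartiles. By log-concavity, for $u\ge0$,

$$\Pr(Y>q^++u)\le\tfrac14\,3^{-u/(q^+-q^-)}\le\tfrac14e^{-u/z}.$$

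Integrating this tail gives $\mathbb E_\rho[e^{(Y-q^+)_+/(20z)}-1]\le1/76$. Therefore

$$\mathbb E_\rho e^\psi\le\frac1{4e}+e^{1/20}\Big(\frac34+\frac1{76}\Big)<0.9,$$

which proves the claim.

Under $Q$, the variable $Y$ is Gaussian with mean $v$ and standard deviation at most $s\le\mu/10$. Thus $\mathbb E_Q(Y-v)_+=\mathbb E_Q(v-Y)_+\le0.04\mu$. Since $-\log0.9>0.1$, the rejection and acceptance updates satisfy, respectively,

$$\kappa\ge0.06-\frac{(v-p)_+}{\mu},\qquad\kappa\ge0.06-\frac{(p-v)_+}{\mu}+\frac{v-p}{20z}.$$

On a round that is not a lie, an update occurs exactly when the score (1) is positive, and these bounds give $g_t\le20\kappa_t$.

On a lie, we use the fact that $z\ge\mu$ whenever $p\ge q^-+\mu$. It gives $\kappa_t\ge-2L_t/\mu_t$ and $g_t\le1+L_t/\mu_t$. Hence $g_t\le20\kappa_t+1+41L_t/\xi_{b(t)}$.

Let $N^*$ be the parameter of the last epoch begun by round $T$. The parameters of all epochs sum to at most $2N^*$. Summing (2) and the bound $\sum_t s_t\le3N$ over epochs,

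$$\sum_{\text{recorded }t\le T}(g_t+\mu_t)\le140N^*+41W+\sum_bD_b\xi_b.\tag{3}$$

The last sum is at most $C\tau$.

**The last parameter.** Consider a completed epoch with parameter $N$, and let $F$ be the set of its rounds with $s_t>N/T$. The other rounds contribute at most $N$ to $\sum_ts_t$, so $\sum_{t\in F}s_t\ge N$.

Starting from $NI$, add only the terms $x_tx_t^\top/s_t$ with $t\in F$. At every step the resulting operator is dominated by the forecaster's $B$. Each addition therefore multiplies its determinant by at least $1+s_t$. Since $s\le2\log(1+s)$ on $[0,1]$,

$$N\le2\log\det\Big(I+\sum_{t\in F}\frac{x_tx_t^\top}{Ns_t}\Big)\le2\log\det\Big(I+\frac T{N^2}\sum_{t\le T}x_tx_t^\top\Big).$$

Fix $\epsilon>0$ and put $H=(\epsilon^2T)^{-1}\sum_{t\le T}x_tx_t^\top$. Either $N\le\epsilon T$, or the display gives $N\le2\log\det(I+H)$. It follows that

$$N^*\le1+2\epsilon T+4\log\det(I+H).$$

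In an orthonormal eigenbasis of $\Sigma$, the inequalities of Hadamard and Jensen give

$$\mathbb E\log\det(I+H)\le\sum_j\mathbb E\log(1+H_{jj})\le\sum_j\log(1+\lambda_j/\epsilon^2).$$

Thus $\mathbb EN^*\le1+4\Lambda(T)$, and (3) proves the lemma. ∎

### A.2 Proof of Lemma 2

Consider a phase with state $(c,k)$. Put $n=n_k$ and $\Delta=|c-v|$, and define

$$\omega=\max(h,2\Delta)+\mathbf 1\{v<c-8h\},\qquad\Phi=n\omega.$$

We use the elementary bounds $1.4\le n_{k+1}/n_k\le1.55$ and $n_k\ge4k$. Because of the probes, $\nu_b$ has density at least $1/8$ on $[c-2h,c+2h]$.

**Step 1: the loss within a phase.** Let $\phi$ be the probability that a trial price exceeds $v$, and let $\pi_b$ be the value of $\pi$ in block $b$. Every price is at least $c-9h$, so

$$\ell_b\le\Delta+9h+h/2+\pi_b\phi+\mathbf 1\{v<c-8h\}\le10\omega+\pi_b\phi.$$

If $I_t\subseteq[c-2h,\infty)$, then every trial price above $v$ has score one. Trials have probability at least $\pi_b/2$, so

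$$G_b\ge\pi_b\phi/4\quad\text{in every confirming block.}\tag{4}$$

The update rule gives $\pi_{b+1}\le\frac12\pi_b+\frac32\pi_b\mathbf 1\{b\text{ confirms}\}$. Summing from the start of the phase up to any of its blocks $b'$ gives

$$\sum_{b\le b'}\pi_b\le2h+3\sum_{b<b',\ b\text{ confirms}}\pi_b.$$

Together with (4) and $2h\le\Phi$, this yields

$$\sum_{b\le b'}\ell_b\le11\Phi+12\sum_{b<b'}G_b,\tag{5}$$

where both sums are restricted to the phase.

**Step 2: contraction between phases.** Suppose the phase is complete. Let $\bar G$ be the sum of its $G_b$, and let $\omega'$ and $\Phi'$ refer to the next phase. We claim that

$$\Phi'\le0.78\,\Phi+C\bar G.\tag{6}$$

*Case 1: a retreat with $\Delta>h$.* Since $\Delta\le1$, we have $k\ge1$. Then $\omega'=2\Delta+\mathbf 1\{v<c-16h\}\le\omega$, and so $\Phi'\le\Phi/1.4$.

*Case 2: a retreat with $\Delta\le h$.* Here $\Phi'\le2nh$. The candidate $c'=v$ was allowed but failed. Therefore more than $n/4$ blocks have $I_t\not\subseteq[v-h/8,v+h/8]$ in more than half of their recorded rounds. In each such round, at least one of the following holds:

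- $\mu_t\ge h/32$;
- $q_t^+-\mu_t>v+h/16$, so that $g_t\ge1$ on $(v,v+h/16]$;
- $q_t^-+\mu_t<v-h/16$, so that $g_t\ge1$ on $[v-h/16,v]$.

Both intervals lie in the probe range. In all three situations, $\mathbb E_{\nu_b}g_t+\mu_t\ge h/128$. Hence $\bar G\ge nh/1024$ and $\Phi'\le C\bar G$.

*Case 3: a refinement with $|c'-v|\le h/4$.* Here $\omega'=h/2\le\omega/2$, so $\Phi'\le0.775\,\Phi$.

*Case 4: a refinement with $\Delta':=|c'-v|>h/4$.* Now $\omega'=2\Delta'+\mathbf 1\{v<c'-4h\}$. It suffices to show that $n\omega'\le C\bar G$.

Call a recorded round *tight* if $I_t\subseteq[c'-h/8,c'+h/8]$. By the refinement rule, if every tight round has $\mathbb E_{\nu_b}g_t\ge\theta$, then $\bar G\ge3n\theta/8$. There are three possibilities.

(i) Suppose $v>c'+h/4$, so that $\omega'=2\Delta'$. In a tight round, every $p\in[c'+h/8,\ c'+3h/16]$ satisfies

$$q_t^++\mu_t\le p\le v,\qquad v-p\ge\Delta'/4,\qquad p-q_t^-\le5h/16.$$

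Its score is therefore at least $4\Delta'/(5h)$. These prices lie in the probe range and have probability at least $h/128$. We may take $\theta=\Delta'/160$.

(ii) Suppose $c'-4h\le v<c'-h/4$, so that $\omega'\le8h$. In a tight round, every price in $[c'-h/4,\ c'-h/8]$ has score one. This interval lies in the probe range, so we may take $\theta=h/64$.

(iii) Suppose $v<c'-4h$. Then $\omega'\le3$. Also $v<c-3h$, so $\phi=1$.

The integer $\log_2\pi$ starts at $-k$ and never exceeds zero. It falls by one at each non-confirming block, and rises by one at each confirming block with $\pi_b<1$. A block in which at least half of the recorded rounds are tight confirms, so at most $n/4$ blocks fail to confirm. Thus at most $k+n/4\le n/2$ confirming blocks have $\pi_b<1$, and at least $n/4$ have $\pi_b=1$. By (4), $\bar G\ge n/16$.

This proves (6).

**Step 3: summing over phases.** Let phase $j$ start at block $b_j$ and have potential $\Phi_j$, and let phase $J$ contain block $M$. The first phase has 20 blocks, and each later phase is at most 1.55 times as long as its predecessor. Hence $b_{j+1}\le21b_j$. Since $6\log21+1<20$, this implies

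$$D_{b_j}\le D_b\le1.1D_{b_j}\qquad\text{for }b_j\le b\le b_{j+1}.\tag{7}$$

Put $\Psi_j=D_{b_j}\Phi_j$. Then $\Psi_1=20D_1\le C\tau$. For $j<J$, (6) and (7) give

$$\Psi_{j+1}\le0.86\,\Psi_j+C\sum_{b\text{ in phase }j}D_bG_b.$$

Summing, we obtain $\sum_{j\le J}\Psi_j\le C(\tau+\sum_{b<M}D_bG_b)$. Finally, multiply (5) by $1.1D_{b_j}$, apply (7), and sum over $j\le J$, taking $b'=M$ in the last phase. ∎

### A.3 Proof of Lemma 3

The claim is immediate for a truthful buyer. Let the buyer maximize surplus with discount factor $\gamma_0\le\gamma$, and set $L_t=0$ for $t>T$. A lie costs him $L_t$ relative to the truthful answer at the same price.

**Idle rounds.** The buyer could answer truthfully in all idle rounds while continuing to simulate his original strategy in the others. No price would change. Optimality therefore forces $\mathbb EL_t=0$ in idle rounds. Since $p_t\ne v_t$ almost surely, these rounds almost surely contain no lies.

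**Recorded rounds.** Let $t_0,\dots,t_1$ be the recorded rounds of block $b$. For $u\in\{t_0,\dots,t_1\}$, consider the deviation that becomes truthful from round $u$ onward. It leaves the prices of block $b$ unchanged. In each later round it earns nonnegative surplus, while the original strategy earns at most one. By optimality,

$$\sum_{t=u}^{t_1}\gamma_0^t\,\mathbb EL_t\le\sum_{t>t_1+D_b}\gamma_0^t\le\tau\gamma_0^{t_1+D_b}.$$

Multiply this inequality by $\gamma_0^{-t_0}$ for $u=t_0$, and by $\gamma_0^{-u}-\gamma_0^{-(u-1)}$ for $u>t_0$. Adding the results gives

$$\sum_{t=t_0}^{t_1}\mathbb EL_t\le\tau\gamma_0^{D_b}\le\tau e^{-D_b/\tau}\le\tau b^{-6}.\tag{8}$$

Next, every replay has $h\ge\xi_b$ during block $b$. This is true initially, and $\xi_b$ decreases with $b$. Only a refinement lowers $h$. A refinement at the end of block $b$ requires an interval $I_t$ of length at least $2\xi_b$ to fit inside one of length $h/4$, so the new scale $h/2$ is at least $4\xi_b$.

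Given the past and $x_t$, the density of $p_t$ is therefore at most $1/h\le1/\xi_b$. A lie has either $|p_t-v_t|\le\xi_b^2$ or $L_t>\xi_b^2$, so

$$\Pr(t\text{ is a lie})\le2\xi_b+\mathbb EL_t/\xi_b^2.$$

Combining this with (8),

$$\mathbb EW\le\sum_{b\ge1}\big(2D_bb^{-2}+\tau b^{-2}+\tau b^{-4}\big)\le C\tau.\qquad∎$$

### A.4 Proof of Theorem 3

**The instances.** Fix $m\ge1$ and orthonormal vectors $e_0,\dots,e_m$. Let $\mathcal D$ be uniform on the $m$ contexts $x^{(i)}$ below, and for $\sigma\in\{0,1\}^m$ take the weight vector $w_\sigma$:

$$x^{(i)}=\frac{e_0+m^{(1-\beta)/2}e_i}{\sqrt2},\qquad w_\sigma=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt m}\sum_{i=1}^m\sigma_ie_i\Big).$$

All these vectors have norm at most one. The values are $v(x^{(i)})=\frac12+\delta\sigma_i$, where $\delta=m^{-\beta/2}/2$.

The operator $\Sigma$ has rank at most $m$. It is the sum of a rank-one operator and the centered covariance, whose norm is at most $m^{-\beta}/2$. Thus $\lambda_1\le1$ and $\lambda_j\le m^{-\beta}$ for $2\le j\le m$, so every instance lies in $\mathcal P_\beta$. Draw $\sigma$ uniformly, and let $\bar R$ be the average regret.

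**Part (a).** Take $m=\lfloor T^{2/(2+\beta)}\rfloor$. Then $T/m\ge1$ and $\delta T/m\ge1/2$. Let $T_i$ be the number of appearances of $x^{(i)}$.

Fix the contexts, the seller's coins and all bits except $\sigma_i$. The two possible runs agree until the seller first prices $x^{(i)}$ above $1/2$. If she ever does so, the run with $\sigma_i=0$ loses $1/2$ in that round. Otherwise, the run with $\sigma_i=1$ loses at least $\delta T_i$ on this context. Regret is nonnegative in every round, so

$$\bar R\ge\tfrac12\sum_i\mathbb E\min(1/2,\ \delta T_i).$$

The Paley–Zygmund inequality gives $\Pr(T_i\ge T/(2m))\ge1/8$. Hence $\bar R\ge m/64$.

**Part (b).** On any instance, let $S_t=a_t(v_t-p_t)$ and $U_t=\mathbb E\sum_{u=t}^T\gamma^{u-t}S_u$, with $U_{T+1}=0$. Let $V_{t+1}$ be the conditional expectation of $\sum_{u>t}\gamma^{u-t-1}S_u$ given the history through round $t$.

The buyer can switch to rejecting forever, either just after or just before his answer in round $t$. Optimality therefore gives $V_{t+1}\ge0$ and $S_t+\gamma V_{t+1}\ge0$ almost surely. Consequently $U_t\ge0$ and $\mathbb E(-S_t)_+\le U_{t+1}$. Since $\mathbb ES_t=U_t-\gamma U_{t+1}$,

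$$R(T)=U_1+\frac1\tau\sum_{t\ge2}U_t+\sum_t\mathbb E[(1-a_t)v_t].\tag{9}$$

*The patience term.* This bound is due in substance to [1], and we include a short proof. Use a single unit context, with value either $1/2$ or $1$. Both instances lie in $\mathcal P_\beta$. Let $A=\sum_t\gamma^{t-1}\mathbb Ea_t$ for the buyer with value $1/2$.

By (9), the regret against this buyer is at least $\frac12(\sum_{t\le T}\gamma^{t-1}-A)$. The buyer with value $1$ can imitate him and earn at least $A/2$, so (9) gives regret at least $A/2$ against that buyer. One of the two regrets is at least

$$\tfrac14\sum_{t\le T}\gamma^{t-1}\ge\tfrac18\min(\tau,T).\tag{10}$$

This proves (b) when $T<\tau$.

*The learning term.* Suppose $T\ge\tau$. Use the instances above with $m=\lfloor(T/\tau)^{2/(2+\beta)}\rfloor$, so that $\delta T/\tau\ge m/2$. Expectations now include $\sigma$. By (9), the expected number of rejections is at most $2\bar R$, and

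$$\sum_t\mathbb E|S_t|=\sum_t\mathbb ES_t+2\sum_t\mathbb E(-S_t)_+\le3\tau\bar R.$$

Regard $\mathbf 1\{p_t>(1+\delta)/2\}$ as a guess of the current context's bit. A wrong guess in an accepted round has $|S_t|\ge\delta/2$. The expected number of wrong guesses is therefore at most $2\bar R+6\tau\bar R/\delta\le7\tau\bar R/\delta$. So either $\bar R\ge\delta T/(28\tau)\ge m/56$, or some round $t$ has error probability at most $1/4$.

In the second case, let $Z$ consist of the seller's coins and the contexts and answers before round $t$. The index of $x_t$ is uniform and independent of $(\sigma,Z)$. Thus $Z$ determines guesses of all $m$ bits with average error at most $1/4$. Fano's inequality, applied to each bit, gives $I(\sigma;Z)\ge m/6$ bits.

The coins and contexts are independent of $\sigma$, so $I(\sigma;Z)$ is at most the entropy of the answers. The answers can be encoded by listing the rejection times followed by an end symbol. Hence

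$$m/6\le(2\bar R+1)\log_2(T+1).$$

By (10), the worst-case regret is at least $1/8$, which absorbs the additive one. In both cases the worst-case regret is at least an absolute constant times $m/\log T$. Combining this with (10) proves (b). ∎
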